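# Adam with Arbitrary Sampling: A Dimension Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam with bandit sampling draws training examples from a learned distribution and corrects their gradients by inverse probabilities. For SGD, such a distribution changes only the noise. For Adam, it also changes the average update. We ask when some choice of distributions makes Adam converge with its decay rates held fixed. The worst-case answer is a threshold in the dimension $d$. If $1-\beta_2\ge CK\log d/d$, where $K$ is the batch size, there is a smooth convex problem on which Adam diverges under every sampler. If $K=1$ and $1-\beta_2\le 1/(d\,\mathrm{polylog}(d/\eta))$, a sampler with bandit feedback reaches accuracy $\eta$ on every smooth finite sum with bounded gradients, whatever the number of examples. A stronger condition on $\beta_2$, again depending only on $d$, removes the error entirely. For linear predictors with ternary features there is no threshold: sampling by the maximum norm of the gradient suffices.

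## 1 Introduction

Adam [1] divides a moving average of stochastic gradients by the root of a moving average of their squares. The same samples enter the numerator and the denominator, so an unbiased gradient estimate does not give an unbiased update. As a result, Adam with a fixed decay rate $\beta_2$ can settle at the wrong point or diverge [2, 3, 4].

Liu, Wu and Mozafari [5] proposed Adambs, which leaves Adam's update intact and learns the distribution from which examples are drawn. They choose this distribution to reduce variance. However, their algorithm also gives the distribution control over Adam's bias. This suggests a question: *if the distribution update in Adambs may be replaced by any rule at all, can it make Adam converge?*

In this paper, we show that the answer depends on how Adam's memory $1/(1-\beta_2)$ compares with the number of parameters $d$. For single-example steps and inverse-polynomial accuracy, the critical memory is $d$, up to logarithmic factors. Below it, even a sampler that knows the whole problem can fail. Above it, a sampler that sees only the gradients it draws succeeds, and the required memory grows only polylogarithmically with the inverse accuracy. We also show that a finite memory, depending only on $d$, suffices for exact convergence.

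Our sampler favors examples that point downhill after Adam's normalization. The difficulty is that the available gain may be tiny, because the contributions of different coordinates can nearly cancel. We therefore also use the importance weights to steer Adam's second moment. We steer it to a point where the gain is close to maximal, and show that there the bias is small relative to the gain.

Finally, we return to the ternary features used in the analysis of [5]. For them, a simple sampler works for every $\beta_2$ and every batch size. It differs from the variance-optimal sampler.

## 2 Related Work

**Convergence and divergence of Adam.** Reddi et al. [2] found a flaw in the regret analysis of [1], on which the bounds in [5] are built. We do not use those bounds. Later counterexamples cover large batches [3] and all decay rates [6]. They fix the way examples are presented, whereas our lower bound holds for all samplers at once.

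The closest positive result is due to Zhang et al. [7]. For uniform sampling or shuffling, with $\beta_2$ above a threshold that grows with the number of examples $n$, they prove convergence to a neighborhood of stationarity. The neighborhood vanishes under strong growth. They allow unbounded gradients, which we do not. Dereich et al. [4] bound the limiting error on strongly convex problems by a multiple of $1-\beta_2$ for large batches. They also show that it is nonzero on simple asymmetric problems. Other remedies change the update [2, 8], use control variates [3], or let $\beta_2\to1$ with the horizon [9].

**Importance sampling methods.** Sampling by Euclidean gradient norm minimizes variance [10], and this distribution can be learned with bandit feedback [11, 12]. Like El Hanchi and Stephens [13], we use stale gradients, which become accurate as the step size decreases.

**Other sample selection methods.** LESS [14] and OPUS [15] select examples by the alignment of an Adam-preconditioned gradient with a target. Our rule uses the same idea. OPUS neglects the effect of the selected examples on the second moment, and controlling this effect is our main task. Our base distribution is a variant of Lewis weights [16]. The proof of exact convergence uses Taylor domination, an idea going back to Turán and Cartwright [17, 18].

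## 3 Preliminaries about Adam

We minimize $f=\frac1n\sum_{j=1}^nf_j$ over $\mathbb R^d$. Throughout, $f$ is bounded below, and each $f_j$ has a Lipschitz gradient with $\|\nabla f_j\|_2\le L$. Convexity is not assumed. Products and functions of vectors are taken coordinatewise.

At iteration $t$, a **sampler** chooses a distribution $p^t$ with positive entries. It may use the past and its own randomness. Indices $J_1,\dots,J_K$ are drawn independently from $p^t$, and, as in [5],

$$
\hat G_t=\frac1K\sum_{k=1}^K\frac{\nabla f_{J_k}(\theta_{t-1})}{np^t_{J_k}},\qquad
m_t=\beta_1m_{t-1}+(1-\beta_1)\hat G_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)\hat G_t^2,
$$

$$
\theta_t=\theta_{t-1}-\alpha_t\hat u_t,\qquad
\hat u_t=\frac{m_t}{1-\beta_1^t}\,\phi\Big(\frac{v_t}{1-\beta_2^t}\Big).
$$

Here $m_0=v_0=0$, $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. The *standard form* of Adam has $\phi(v)=1/(\sqrt v+\epsilon)$ with $\epsilon>0$. The *inner form*, used for example in [3, 9], has $\phi(v)=1/\sqrt{v+\epsilon^2}$. Results hold for both unless we say otherwise.

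Write $\delta=1-\beta_2$, $\ell=\log(8d)$ and $u_t=m_t\phi(v_t)$. The letters $c,C$ denote positive absolute constants. Constants in $O(\cdot)$ may depend on the problem and the hyperparameters. We have

$$
|\hat G_{t-k,i}|\,\phi(v_{t,i})\le(\delta\beta_2^k)^{-1/2},\qquad
\sum_{k\ge0}(1-\beta_1)\beta_1^k\beta_2^{-k/2}\le2. \tag{1}
$$

Hence $|u_{t,i}|\le2/\sqrt\delta$ and $\hat u_t=u_t+O(\beta_2^t)$, under any sampler. We measure convergence by

$$
\mathcal G(T)=\frac{\sum_{t\le T}\alpha_t\,\mathbb E\|\nabla f(\theta_{t-1})\|_2^2}{\sum_{t\le T}\alpha_t}.
$$

## 4 Adam with Arbitrary Sampling

All proofs are in the appendix.

### 4.1 Adaptive Example Selection

A **table** is a list $a=(a_1,\dots,a_n)$ of vectors with $\|a_j\|_2\le L/n$. Its entries stand for $\nabla f_j/n$, and we write $G=\sum_ja_j$.

A **rule** assigns to each table a random distribution $p$ that takes finitely many values. We require $\|a_j\|_2\le Bp_j$ whenever $p_j>0$, with $B$ independent of the table. Draw $p$, then draw $J_1,\dots,J_K$ from it, and put $X=\frac1K\sum_ka_{J_k}/p_{J_k}$. For independent copies $X_0,X_1,\dots$ of $X$, the **drift** of the rule is

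$$
u(a)=\sum_{s\ge0}(1-\beta_1)\beta_1^s\,\mathbb E[X_s\phi(v)],\qquad v=\delta\sum_{s\ge0}\beta_2^sX_s^2. \tag{2}
$$

This is the Adam vector field (see [4]) for the law of $X$. Algorithm 1 turns a rule into a sampler that sees only the gradients Adam uses.

> **Algorithm 1.** An epoch that follows iteration $t_0$ has $\tau=n+\lceil(t_0+1)^{1/6}\rceil$ steps. Each step picks a nominal distribution $p$ and runs Adam with $p^t_j=(1-\tau^{-2})p_j+\tau^{-2}/n$.
>
> 1. In step $j\le n$, let $p$ be the point mass at $j$. Record the observed $\nabla f_j/n$ as $a_j$, or record $0$ if $j$ was not drawn. Round its coordinates toward zero to multiples of $\alpha_{t_0+1}$.
> 2. In each remaining step, draw $p$ afresh from the rule for the table $a$.

The rounding only serves to avoid measurability questions.

**Theorem 1.** *Let $\alpha_t=\alpha/\sqrt t$. Suppose there are $\gamma>0$ and $\zeta\ge0$ such that $\langle G,u(a)\rangle\ge\gamma(\|G\|_2^2-\zeta)$ for every table that Algorithm 1 can form. Then*
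$$\mathcal G(T)\le2\zeta+O(T^{-1/3}).$$

### 4.2 Update of Distribution $p^t$

Let $K=1$. If Adam's second moment were frozen at $v$, example $j$ would contribute descent $\langle a_j,y(v)\rangle$, where $y(v)=G\phi(v)$. The gain available from selection is measured by

$$H(v)=N(y(v)),\qquad N(y)=\sum_j|\langle a_j,y\rangle|.$$

> **Algorithm 2** (specified fully in Appendix B).
>
> 1. Compute a base distribution $q$ that controls the leverage of both the gradients and their squares.
> 2. Choose a target second moment $v^*$ by maximizing a penalized version of $H$.
> 3. With probability $1/2$, return $q$ conditioned on $\{j:\langle a_j,y(v^*)\rangle>0\}$. Otherwise return a random distribution of full support, chosen so that overall $\mathbb EX^2=v^*$.

In the first branch, Algorithm 1 still draws the excluded examples with small probability, so $\hat G_t$ is unbiased. Adam's normalization damps their large weights.

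**Lemma 1.** *Let $K=1$, and assume one of the following:*

- *(a) $0<\eta\le1$ and $\delta\le c/\big(d\,\ell^2\log^2(8d/\eta)\big)$;*
- *(b) $\eta=0$, Adam has the inner form, and $\delta\le c/(d^3\ell^2)$;*
- *(c) $\eta=0$, Adam has the standard form, and $\delta\le\delta_0(d)$, for a certain $\delta_0(d)>0$ depending only on $d$.*

*Then there is a rule such that every table satisfies*
$$\langle G,u(a)\rangle\ge\frac{\|G\|_2^2-\eta L^2/2}{64(L+\epsilon)}.$$

Theorem 1 and Lemma 1 give our main positive result.

**Theorem 2.** *Let $K=1$ and $\alpha_t=\alpha/\sqrt t$. Under any of (a), (b) and (c), Algorithm 1 with this rule achieves, on every problem,*
$$\mathcal G(T)\le\eta L^2+O(T^{-1/3}).$$

The conditions on $\beta_2$ do not involve $n$, $L$, $\epsilon$ or the smoothness constant. In cases (b) and (c) there is no residual error, although we assume neither interpolation nor symmetric noise.

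### 4.3 Comparison with All Other Samplers

**Theorem 3.** *Let $d\ge2$ and $\delta\ge CK\log d/d$, and let $\alpha_t>0$ be nonincreasing. There are $n=d$ convex losses and a starting point with the following property. For every sampler, with probability at least $1-1/d$, all $t$ satisfy*
$$f(\theta_t)-\min f\ge d\epsilon\sum_{s\le t}\alpha_s,\qquad \|\nabla f(\theta_t)\|_2^2=\frac{L^2}{9d}.$$
*In particular, $\mathcal G(T)\ge L^2/(10d)$ for all $T$. The same holds for every adaptive method of selecting $K$ examples per step and averaging their gradients without weights.*

The last sentence covers shuffling and curricula. For $K=1$ and accuracy $\eta=d^{-k}$ with any fixed $k\ge2$, Theorems 2 and 3 place the critical value of $1-\beta_2$ between

$$\frac{c}{k^2d\log^4d}\qquad\text{and}\qquad\frac{C\log d}{d}.$$

### 4.4 Ternary Features

Call a vector **flat** if its nonzero coordinates have equal absolute value. Every loss of the form $h_j(\langle z_j,\theta\rangle)$ with $z_j\in\{-1,0,1\}^d$ has flat gradients. This includes logistic regression on the doubly heavy-tailed features of [5]. Gradients in one dimension are also flat.

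**Theorem 4.** *If all gradients $\nabla f_j$ are flat and $\alpha_t=\alpha/\sqrt t$, then Algorithm 1 with the rule $p_j\propto\|a_j\|_\infty$ achieves $\mathcal G(T)=O(T^{-1/3})$ for all $d$, $K$ and $\beta_1\le\beta_2$.*

*Conversely, fix the hyperparameters and $K=1$. Let $\psi$ be positive and continuous on nonzero flat vectors. Suppose that sampling with $p_j\propto\psi(g_j)$ has zero drift for every list of nonzero flat gradients $g_j$ that sum to zero. Then $\psi$ is a multiple of $\|\cdot\|_\infty$.*

This sampler stores one number per example. The converse excludes uniform sampling and, for $d\ge2$, the Euclidean-norm sampling that Adambs aims to learn.

**Table 1.** What sampling can achieve with fixed decay rates.

| Setting | Condition on $1-\beta_2$ | Outcome |
|---|---|---|
| General, any $K$ | $\ge CK\log d/d$ | All samplers diverge on one problem |
| General, $K=1$ | $\le c/(d\ell^2\log^2(8d/\eta))$ | Residual at most $\eta L^2$ |
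| General, $K=1$, inner form | $\le c/(d^3\ell^2)$ | No residual |
| General, $K=1$, standard form | $\le\delta_0(d)$ | No residual |
| Flat gradients, any $K$ | None | No residual |

## 5 Conclusion

We have determined, up to logarithmic factors, how much memory single-example Adam needs before sampling can bring it to any inverse-polynomial accuracy.

Theorem 2 is an existence result. Its rule stores $nd$ numbers and solves a nonconvex subproblem, and we report no experiments. We have not proved an upper bound matching Theorem 3 for $K>1$, although Theorem 2 applies when each "example" is a fixed mini-batch. For exact convergence, the inner form leaves a gap between $d^{-3}$ and $d^{-1}$. For the standard form we have not shown that $\delta_0(d)$ is inverse polynomial.

## Appendix A. Proof of Theorem 1

Consider two gradient histories $(\hat G_t)$ and $(X_t)$, with uncorrected updates $u_t$ and $u'_t$. The function $1/\phi$ is at least $\epsilon$ and is 1-Lipschitz in $\sqrt v$. Each coordinate of $\sqrt{v_t}$ is a weighted Euclidean norm of the history. Together with (1), this gives

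$$\|u_t-u'_t\|_2=O\Big(\min\Big\{1,\ \sum_{k\ge0}\beta_2^{k/2}\|\hat G_{t-k}-X_{t-k}\|_2\Big\}\Big). \tag{3}$$

Fix an epoch. Let $\mathcal F$ be its past, and put $\bar\alpha=\alpha_{t_0+1}$, $g=\nabla f(\theta_{t_0})$ and $t_1=t_0+n$. The iterate moves by $O(\bar\alpha\tau)$ during the epoch.

Realize each draw as a draw from the nominal distribution, replaced by a uniform draw with probability $\tau^{-2}$. The probability of any replacement is $O(1/\tau)$ in the whole epoch, and $O(\tau^{-2})$ in its first $n$ steps. If those steps have no replacement, then $\|a_j-\nabla f_j(\theta_t)/n\|_2=O(\bar\alpha\tau)$ throughout the epoch. Since $u(a)$ is bounded, the hypothesis gives

$$\langle g,\mathbb E[u(a)\mid\mathcal F]\rangle\ge\gamma(\|g\|_2^2-\zeta)-O(\bar\alpha\tau+\tau^{-2}). \tag{4}$$

For $t>t_1$, form $X_t$ from the table, the nominal draws and the nominal probabilities. Extend this sequence to $t\le t_1$ by independent copies, and set $\hat G_t=0$ for $t\le0$. Given $\mathcal F$ and the table, $u'_t$ has mean $u(a)$.

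For $t>t_1$, the expectation of $\|\hat G_t-X_t\|_2$ on the event of no replacement is bounded by the expectation of

$$\sum_{j:p_j>0}\Big(\frac{p_j}{p^t_j}\,O(\bar\alpha\tau)+\|a_j\|_2\frac{|p_j-p_j^t|}{p^t_j}\Big)=O(\bar\alpha\tau+\tau^{-2}).$$

Here we used $p^t_j\ge p_j/2$ and $\|a_j\|_2\le Bp_j$.

The earlier history enters (3) through $Y=\sum_k\beta_2^{k/2}\|\hat G_{t_1-k}-X_{t_1-k}\|_2$. Both kinds of gradient estimate have expected norm at most $L$, so $\mathbb EY=O(1)$. Summed over the epoch, this history contributes $O\big(\sum_k\min\{1,\beta_2^{k/2}Y\}\big)=O(\sqrt Y)$.

The first $n$ steps, the bias correction, the variation of $\alpha_t$ and the event of a replacement each change the expected average update by $O(1/\tau)$. Therefore

$$\mathbb E[\theta_{t_0+\tau}-\theta_{t_0}\mid\mathcal F]=-\bar\alpha\tau\big(\mathbb E[u(a)\mid\mathcal F]+r\big),\qquad \mathbb E\|r\|_2^2=O(\bar\alpha^2\tau^2+\tau^{-2}).$$

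Now use smoothness, (4), and $|\langle g,r\rangle|\le\frac\gamma2\|g\|_2^2+\frac1{2\gamma}\|r\|_2^2$. Both $\bar\alpha\tau$ and $\tau^{-2}$ are $O((t_0+1)^{-1/3})$, so

$$\mathbb Ef(\theta_{t_0+\tau})\le\mathbb Ef(\theta_{t_0})-\frac{\gamma\bar\alpha\tau}2\Big(\mathbb E\|g\|_2^2-2\zeta-O\big((t_0+1)^{-1/3}\big)\Big).$$

Within the epoch, $\|\nabla f(\theta_{t-1})\|_2^2=\|g\|_2^2+O(\bar\alpha\tau)$ and $\alpha_t/\bar\alpha=1-O(\tau/(t_0+1))$. Summing over epochs gives

$$\sum_{t\le T}\alpha_t\big(\mathbb E\|\nabla f(\theta_{t-1})\|_2^2-2\zeta\big)\le O(T^{1/6}).$$

Divide by $\sum_{t\le T}\alpha_t\ge\alpha\sqrt T$. ∎

## Appendix B. Proof of Theorem 2

It suffices to prove Lemma 1. If $n=1$ or $G=0$, a point mass works, so assume otherwise. Delete the coordinates in which all $a_j$ vanish. We use only that at most $d$ coordinates remain.

We need three standard facts.

- **Two-constants theorem** [19]. Let $F$ be holomorphic near $|t|\le r$. Suppose $|F|\le A$ on $[-r,r]$ and $|F|\le AR$ on the circle, where $R\ge1$. Then $|F(t)|\le AR^{4|t|/(\pi r)}$ in the disc. The exponent bounds the harmonic measure of the arc in each half-disc. The same holds for $N(F)$ with vector-valued $F$, since $\log N(F)$ is subharmonic.
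- **Smoothness of $L^\ell$, $\ell\ge2$.** For real $t$, $\|w+th\|^2\le\|w\|^2+bt+\ell t^2\|h\|^2$, where $b$ is independent of $t$ and $|b|\le2\|w\|\|h\|$.
- **Bernstein's inequality.** For independent centered $Y_s$ with $|Y_s|\le b$, and $r\ge2$, we have $(\mathbb E|\sum Y_s|^r)^{1/r}\le C(\sqrt{r\sum\mathbb EY_s^2}+rb)$.

### B.1 The base distribution

For a positive distribution $q$, put

$$x_j=a_j/q_j,\qquad z_j=x_j^2,\qquad \Sigma_x=\sum_jq_jx_jx_j^\top,\qquad \Sigma_z=\sum_jq_jz_jz_j^\top.$$

The ranges of these matrices do not depend on $q$. Take determinants on these ranges, and let $q$ minimize

$$\log\det\Sigma_x+\log\det\Sigma_z-\frac dn\sum_j\log q_j.$$

The first two terms are bounded below because $q_j\le1$. The last diverges at the boundary of the simplex, so a minimizer exists. The Lagrange condition says that

$$x_j^\top\Sigma_x^+x_j+3z_j^\top\Sigma_z^+z_j+\frac d{nq_j}$$

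does not depend on $j$. Its $q$-average is at most $5d$. Thus

$$x_j^\top\Sigma_x^+x_j\le5d,\qquad z_j^\top\Sigma_z^+z_j\le5d,\qquad q_j\ge\frac1{5n}. \tag{5}$$

On $V=\mathrm{span}\{z_j\}$ define the norm

$$\|w\|_z=e\Big(\sum_jq_j|z_j^\top\Sigma_z^+w|^\ell\Big)^{1/\ell}.$$

Define $\|\cdot\|_x$ on $\mathrm{span}\{x_j\}$ in the same way. By (5), $\|z_j\|_z$ and $\|x_j\|_x$ are at most $5ed$.

Fix $y$ and let $F_j=\langle z_j,y\rangle$. In the spaces $L^r(q)$, (5) gives $\|F\|_\infty^2\le5d\|F\|_2^2\le5d\|F\|_\infty\|F\|_1$. By interpolation, $\|F\|_{\ell/(\ell-1)}\le(5d)^{1/\ell}\|F\|_1\le e\|F\|_1$. Since $\langle w,y\rangle=\sum_jq_j(z_j^\top\Sigma_z^+w)F_j$, Hölder's inequality gives the first bound below. The second is proved identically:

$$|\langle w,y\rangle|\le\|w\|_z\sum_jq_j|\langle z_j,y\rangle|,\qquad |\langle x,y\rangle|\le\|x\|_xN(y). \tag{6}$$

By convex separation, the first bound means that each $w\in V$ can be written as $\sum_j\lambda_jq_jz_j$ with $|\lambda_j|\le\|w\|_z$. Put $\bar v=\sum_jq_jz_j$. Then

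$$|w_i|\le\|w\|_z\,\bar v_i\quad(w\in V),\qquad 0<\bar v_i\le5L^2. \tag{7}$$

### B.2 The target second moment

Let $v_c=10\bar v$ and $H_0=\max\{H(v):\|v-v_c\|_z\le1\}$. Whenever $\|v-v_c\|_z\le2$, (7) gives

$$H(v)\ge\langle G,y(v)\rangle\ge\|G\|_2^2\,\phi(64L^2)\ge\frac{\|G\|_2^2}{8(L+\epsilon)}. \tag{8}$$

The function $\phi$ extends holomorphically to the right half-plane. In B.2–B.4 we assume the following two growth bounds, for some $M\ge\ell$ and for vectors in $V$. They are verified in B.5 and B.6.

- **(G1)** $H(w+th)\le e^MH_0$ if $\|w-v_c\|_z\le3$, $\|h\|_z\le1$, and $t\in\mathbb C$ has $|t|\le1$.
- **(G2)** $H(v)\le(e\kappa)^MH_0$ if $\kappa\ge1$, $\|v-v_c\|_z\le\kappa$, and $v\ge v_c/\kappa$ coordinatewise.

Let $v^*$ maximize $H(v)\exp(-M\|v-v_c\|_z^2)$ over $\|v-v_c\|_z\le4$, and put $H^*=H(v^*)$. The maximum is at least $e^{-M}H_0$. Hence $H^*\ge e^{-M}H_0$, and (G1) forces $\|v^*-v_c\|_z\le2$.

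Suppose $\|w-v^*\|_z\le1$. Let $P_k$ be the homogeneous Taylor term of degree $k$ of $y$ at $w$. We claim that, for $h\in V$,

$$N(P_k(h))\le CH_w(\Lambda\|h\|_z)^k,\qquad\text{where } H_w=H^*e^{5M\|w-v^*\|_z},\quad\Lambda=M\sqrt\ell. \tag{9}$$

Take $\|h\|_z=1$. For real $|t|\le1$, maximality of $v^*$ and smoothness of the norm give

$$H(w+th)\le H_w\,e^{M(bt+\ell t^2)},\qquad|b|\le6.$$

So $F(t)=y(w+th)e^{-M(bt+\ell t^2)}$ has $N(F)\le H_w$ on $[-1,1]$. By (G1), $N(F)\le e^{9M}H_w$ on the circle $|t|=\ell^{-1/2}$. The two-constants theorem now gives $H(w+th)\le CH_w$ for complex $|t|\le1/\Lambda$. Cauchy's estimate proves (9).

### B.3 The rule

By B.1, we can write $v^*=\sum_j\lambda_jq_jz_j$ with $\lambda_j\in[8,12]$. Let $S=\{j:\langle a_j,y(v^*)\rangle>0\}$. These inner products have positive sum over all $j$, so their sum over $S$ is at least $H^*/2$. Put

$$\mu_j=2\lambda_j-q(S)\mathbf 1_{j\in S}\in[15,24].$$

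For $\nu\in(0,2)$, consider $p_1=q_1/(\nu\mu_1)$ and $p_j=q_j/((2-\nu)\mu_j)$ for $j\ge2$. Their sum is below $1$ at $\nu=1$ and diverges at both endpoints. It therefore equals $1$ at some point on each side of $\nu=1$. Mix these two distributions so that $\mathbb E\nu=1$. Then $\mathbb E[q_j/p_j]=\mu_j$.

The rule uses this mixture with probability $1/2$, and $q$ conditioned on $S$ otherwise. On its support $p_j\ge q_j/48$, so we may take $B=240L$. We have $X=\omega x_J$ with $\omega=q_J/p_J\le48$, and $\mathbb E[\omega F_J]\le\sum_jq_jF_j$ for every $F\ge0$. By construction,

$$\mathbb EX^2=v^*,\qquad\langle\mathbb EX,y(v^*)\rangle\ge H^*/4,\qquad|\langle\mathbb EX,y\rangle|\le N(y). \tag{10}$$

By (5), each of the scalars $z_j^\top\Sigma_z^+X^2$ and $x_j^\top\Sigma_x^+X$ has absolute value at most $Cd$ and second moment at most $Cd$. For $r\ge\ell$, Jensen's inequality gives $\|w\|_z^r\le e^r\sum_jq_j|z_j^\top\Sigma_z^+w|^r$, and likewise for $\|\cdot\|_x$. So we can bound moments in both norms by applying Bernstein's inequality for each $j$.

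### B.4 The drift

Assume $d\delta M^2\ell^2\le c_1$, where $c_1$ is a small absolute constant chosen last. With $v$ as in (2), we prove that

$$\mathbb E\langle X_s,y(v)\rangle\ge H^*/8\quad\text{for every }s. \tag{11}$$

By (2) and (8), this gives $\langle G,u(a)\rangle\ge\|G\|_2^2/(64(L+\epsilon))$.

Fix $s$. Let $w=v-\delta\beta_2^sX_s^2$, which is independent of $X_s$, and let $\Delta=\|w-v^*\|_z$. Bernstein's inequality for $v-v^*$, together with $\|v-w\|_z\le Cd\delta$, gives

$$(\mathbb E\Delta^r)^{1/r}\le C(\sqrt{rd\delta}+rd\delta)\qquad(r\ge\ell).$$

Put $\sigma=\sqrt{\ell d\delta}$, so that $\Lambda\sigma\le\sqrt{c_1}$. Then $(\mathbb E\Delta^r)^{1/r}\le Cr\sigma$ for all $r\ge1$. Expanding the exponential, and applying Markov's inequality with $r=c/(d\delta)$, we obtain

$$\mathbb Ee^{10M\Delta}\le2,\qquad\mathbb P(\Delta>1)\le e^{-c/(d\delta)}. \tag{12}$$

On $\{\Delta\le1\}$, expand $y(v)=y(w)+\sum_{k\ge1}P_k(\delta\beta_2^sX_s^2)$. The series converges because $C\Lambda d\delta<1$.

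**The constant term.** Integrating (9) with $k=1$ along the segment from $v^*$ to $w$ gives $N(y(w)-y(v^*))\le CH^*\Lambda\Delta e^{5M\Delta}$. Independence, (10), (12) and Cauchy–Schwarz yield

$$\mathbb E[\mathbf 1_{\Delta\le1}\langle X_s,y(w)\rangle]\ge\big(\tfrac14\mathbb P(\Delta\le1)-C\sqrt{c_1}\big)H^*.$$

**The higher terms.** Condition on $w$. A direct use of (6) would lose a factor $d$, so we randomize. Take fresh copies $X^{(1)},\dots,X^{(d)}$ of $X$ and independent uniform angles $\vartheta_1,\dots,\vartheta_d$. Set

$$U=\sum_{b=1}^d\cos(\vartheta_b)\,(X^{(b)})^2,\qquad U'=\sum_{b=1}^d\cos(k\vartheta_b)\,X^{(b)}.$$

The expectation $\mathbb E[\cos(k\vartheta)\cos^i\vartheta]$ is $0$ for $i<k$ and $2^{-k}$ for $i=k$. Hence

$$\mathbb E\langle U',P_k(U)\rangle=d\,2^{-k}\,\mathbb E\langle X,P_k(X^2)\rangle.$$

By Bernstein's inequality, $\|U\|_z$ and $\|U'\|_x$ have $L^{2\ell}$ norms at most $C\ell d$. For $k\le\ell$, we combine (6), (9) and Hölder's inequality to get

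$$|\mathbb E\langle X,P_k(X^2)\rangle|\le C\ell H_w(C\Lambda\ell d)^k.$$

For $k>\ell$, the same bound follows from the direct estimate $CdH_w(C\Lambda d)^k$, since $d\le e^k$. Multiply by $(\delta\beta_2^s)^k$, sum over $k$, and use (12). The higher terms contribute at most $C\Lambda\ell^2d\delta H^*\le Cc_1H^*$ in absolute value.

**The event $\Delta>1$.** By (7) and (10), coordinate $i$ of $X^2$ is at most $Cd\bar v_i$ and has mean at least $8\bar v_i$. So it exceeds $\bar v_i$ with probability at least $c/d$. Let $T_i$ be the first index in (2) at which this happens. Then $v_i\ge\delta\beta_2^{T_i}\bar v_i$. Since $T_i$ is geometric and $Md\delta\le c_1$, we have $\mathbb E\beta_2^{-2MT_i}\le2$.

Also $\|v-v_c\|_z\le Cd$. Thus (G2) applies with $\kappa=Cd+10\delta^{-1}\max_i\beta_2^{-T_i}$, and $\mathbb E\kappa^{2M}\le(Cd/\delta)^{2M}$. By (6), (12) and Cauchy–Schwarz,

$$\mathbb E[\mathbf 1_{\Delta>1}|\langle X_s,y(v)\rangle|]\le H^*(Cd/\delta)^{2M}e^{-c/(d\delta)}.$$

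Put $\chi=1/(d\delta)\ge1/c_1$. We have $M\ell\le\sqrt{c_1\chi}$ and $\log(Cd/\delta)\le C\ell\sqrt\chi$. The last display is therefore at most $H^*\exp((C\sqrt{c_1}-c)\chi)$.

For small $c_1$, the three estimates prove (11).

### B.5 Growth bounds in case (a)

Let $\rho=\eta/(200\sqrt d)$. Note that $x\phi(x^2)$ is increasing for $x\ge0$.

If $\|G\|_2<\rho L$, use a point mass instead of the rule above. Its drift has norm at most $\sqrt{2d}\,L/(L+\epsilon)$. The inequality in Lemma 1 follows because $\rho^2+64\sqrt{2d}\,\rho\le\eta/2$.

Now let $\|G\|_2\ge\rho L$. If $\operatorname{Re}v\ge v_c/\kappa$ with $\kappa\ge1$, then $|\phi(v_i)|\le\sqrt\kappa\,\phi(v_{c,i})$. By Cauchy–Schwarz, $\sum_j|a_{j,i}|\le\sqrt{\bar v_i}\le\sqrt{v_{c,i}}\le8L$. Together with (8), this gives

$$H(v)\le\sqrt\kappa\,\|G\|_1\,8L\,\phi(64L^2)\le\frac{8\sqrt{\kappa d}}{\rho}H_0.$$

So (G1) and (G2) hold with $M=\log(16d/\rho)\le C\log(8d/\eta)$. This proves case (a).

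### B.6 Growth bounds in cases (b) and (c)

**Lemma 2.** *Let $F(t)=\sum_{i\le d}c_i\phi(w_i+th_i)$, where $c_i\in\mathbb C$, $w_i>0$ and $-w_i\le h_i\le w_i$. Let $A_1$ be the maximum of $|F|$ on the disc $|t|\le1/2$, and $A_0$ its maximum on $[-1/100,1/100]$. Then $A_1\le DA_0$, where $D\ge2$ depends only on $d$. For the inner form we may take $D=C^d$.*

*Proof.* We may assume that $F=\sum_kF_kt^k$ is nonconstant. We first show that

$$A_1\le D_1\max_{k\le P}|F_k|, \tag{13}$$

with $D_1$ and $P$ depending only on $d$.

For the inner form, write $F=\sum_ic_i'(1+b_it)^{-1/2}$ with $|b_i|\le1$. Then $F_k=\binom{-1/2}{k}s_k$, where $s_k=\sum_ic'_ib_i^k$. The binomial coefficient has modulus between $1/(2k+1)$ and $1$. Moreover,

$$\sum_ks_kt^k=\frac{Q(t)}{\prod_i(1-b_it)},\qquad\deg Q<d.$$

Let $A=\max_{k<d}|s_k|$. Multiplying out shows that the coefficients of $Q$ have modulus at most $2^dA$. Cauchy's estimate on $|t|=3/4$ gives $|s_k|\le C^dA(4/3)^k$. So (13) holds with $P=d$ and $D_1=C^d$.

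For the standard form we use Cartwright's theorem [18]: if $F$ is holomorphic in the unit disc and takes no value more than $P$ times, then $|F(t)|\le C_P(1-|t|)^{-2P}\max_{k\le P}|F_k|$, where $C_P$ depends only on $P$. Each solution of $F(t)=\lambda$ in the unit disc gives a solution $(t,r_1,\dots,r_d)$ of

$$r_i^2=w_i+th_i\quad(i\le d),\qquad\sum_ic_i\prod_{k\ne i}(r_k+\epsilon)=\lambda\prod_k(r_k+\epsilon).$$

This solution is isolated, because $r_i\ne0$ and $F$ is nonconstant. By Bézout's inequality there are at most $P=d2^d$ isolated solutions. This proves (13).

Finally, the two-constants theorem gives $|F|\le A_0^{1/3}A_1^{2/3}$ on $|t|=1/200$. Cauchy's estimate and (13) give $A_1\le D_1200^PA_0^{1/3}A_1^{2/3}$. Take $D=(D_1200^P)^3$. ∎

Lemma 2 also holds for $H$ along a line. To see this, apply it to $\sum_j\varsigma_j\langle a_j,y\rangle$, with unimodular $\varsigma_j$ chosen so that this sum equals $H$ at a maximizing point of the disc.

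For (G2), consider $v(t)=v_c+t(v-v_c)$. Its coordinates are positive on $I=(-1/\kappa,1+1/\kappa)$, and $H(v(t))\le H_0$ for $|t|\le1/\kappa$. Let $R(t)$ be the distance from $t$ to the boundary of $I$. Let $\Theta(t)$ be the maximum of $H(v(\cdot))$ on $[-1/\kappa,t]$.

Apply Lemma 2, rescaled to the interval with center $t-R(t)/10$ and radius $0.9R(t)$. It gives

$$\Theta(t+R(t)/3)\le D\,\Theta(t).$$

Starting from $t=0$, this iteration passes $t=1$ within $C(1+\log\kappa)$ steps. So (G2) holds with $M=C\log D$.

For (G1), apply Lemma 2 to $w+th$ on $|t|\le2$. Bound $H$ on the short real interval by (G2) with $\kappa=4$.

Both bounds therefore hold with $M=\max\{\ell,C\log D\}$. This depends only on $d$, and is at most $Cd$ for the inner form. Cases (b) and (c) now follow from B.4. ∎

## Appendix C. Proof of Theorem 3

Taking $C$ large in the hypothesis makes $d$ large. Let $s(\theta)=\sum_i\theta_i$. Let $h(s)=s^2/2$ for $|s|\le1$ and $h(s)=|s|-1/2$ otherwise. Define

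$$f_j(\theta)=d\epsilon\,\big[h(s(\theta))+2d\theta_j-2s(\theta)\big],\qquad j=1,\dots,d.$$

These losses are smooth and convex, $f=d\epsilon\,h(s)$, and we may take $L=3d^2\epsilon$. On $\{s\ge1\}$ we have $\nabla f_j=d\epsilon(2de_j-\mathbf 1)$ and $\|\nabla f\|_2^2=L^2/(9d)$.

We analyze the process with these constant gradients. It agrees with the true process until $s<1$, and we extend the sampler arbitrarily after that time. After rescaling, the gradients are $2de_j-\mathbf 1$ and $\epsilon=1/d$.

Let $W_t=\frac1K\sum_k1/(dp^t_{J_k})$, or $W_t=1$ for unweighted selection. Then

$$W_t\ge1/d,\qquad\mathbb E[W_t\mid\text{past}]\le1,\qquad|\hat G_{t,i}|\le2dW_t.$$

Also $\hat G_{t,i}=-W_t$ unless example $i$ is drawn at step $t$.

Expand each $m_t$ as a sum of past gradients. By (1), a positive entry $\hat G_{t,i}$ contributes at most $2/\sqrt\delta$ to the sum of all updates $u$. Each step has at most $K$ positive entries. We show that the negative entries outweigh them.

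**Blocks and stretches.** Divide time into blocks of $\lceil1/\delta\rceil$ steps. Let $r=\lceil\log_2(8d^{12})\rceil$, and group the blocks into stretches of $2r$ blocks. The length $\tau$ of a stretch is at most $4r/\delta$, so the hypothesis gives $K\tau\le d/400$.

Call a stretch *regular* if $\beta_2^{(t-t')/2}W_{t'}^2\le d^8$ for all $t'\le t$, whenever $t$ lies in the stretch or immediately precedes it. At the start of a regular stretch, every coordinate of $v$ is at most $4d^{10}\delta/(1-\sqrt{\beta_2})\le8d^{10}$.

Fix a regular stretch and an example $i$ that is never drawn in it. There are at least $d/2$ such examples. Let $E_k=\delta\sum W_t^2$, summed over block $k$, so that $d^{-2}\le E_k\le2d^8$. Define

$$Q_0=8d^{10},\qquad Q_k=Q_{k-1}/e+E_k.$$

Then $d^{-2}\le Q_k\le8d^{10}$. By induction, $v_{t,i}\le Q_k$ at the end of block $k$, and $v_{t,i}\le eQ_k$ throughout it.

Because of its range, $Q_k$ cannot fall by a factor greater than $2$ on $r$ consecutive blocks. Nor can it rise by such a factor on $r$ consecutive blocks. Take the first $k_0\ge1$ with $Q_{k_0}\ge Q_{k_0-1}/2$, and then the first $k\ge k_0$ with $Q_{k+1}\le2Q_k$. We have $k+1\le2r$ and $Q_k\ge Q_{k-1}/2$.

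It follows that $E_k\ge(1-2/e)Q_k\ge Q_k/4$, and that $v_{t,i}\le22E_k$ throughout blocks $k$ and $k+1$. During those two blocks, the gradients from block $k$ make a negative contribution to $\sum_tu_{t,i}$ of size at least

$$\frac{(1-1/e)\sum_{t\in\text{block }k}W_t}{\sqrt{22E_k}+1/d}\ge\frac{(1-1/e)\sqrt{E_k/\delta}}{(\sqrt{22}+1)\sqrt{E_k}}\ge\frac1{10\sqrt\delta}. \tag{14}$$

**Many stretches are regular.** A weight $W_t>d^4$ violates the regularity condition only at lags below $4\log(W_t/d^4)/\delta$. So step $t$ spoils at most

$$\xi_t=\mathbf 1_{W_t>d^4}\big(3+\log(W_t/d^4)\big)$$

stretches. Since $\xi_t\le\xi_t^2\le9W_t/d^4$, the first two conditional moments of $\xi_t$ are at most $9/d^4$.

The martingale $\sum_{t\le T}(\xi_t-\mathbb E[\xi_t\mid\text{past}])/t$ has second moment at most $15/d^4$. By the maximal inequality, it stays in $[-1/d,1/d]$ forever with probability at least $1-15/d^2\ge1-1/d$. On that event, summation by parts gives

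$$\sum_{t\le T}\xi_t\le3T/d\le T/(2\tau)\quad\text{for all }T.$$

Thus at least $T/(2\tau)-1$ regular stretches are complete by time $T$.

**Divergence.** On the same event, (14) and $d/(40\tau)\ge10K$ give

$$\sum_{t\le T}\sum_iu_{t,i}\le\frac{2KT}{\sqrt\delta}-\frac d{20\sqrt\delta}\Big(\frac T{2\tau}-1\Big)\le-T+\frac d{\sqrt\delta}.$$

The bias correction changes this sum by a bounded amount. So the partial sums of $1+\sum_i\hat u_{t,i}$ are at most a constant $B_0>0$ that does not depend on the sampler. Since $\alpha_t$ is nonincreasing, summation by parts gives

$$s(\theta_T)\ge s(\theta_0)+\sum_{t\le T}\alpha_t-\alpha_1B_0.$$

Choose $s(\theta_0)\ge1+\alpha_1B_0$. On our event the process never leaves $\{s\ge1\}$, and all the claims follow. ∎

## Appendix D. Proof of Theorem 4

**Convergence.** Rounding toward zero preserves flatness, so every table is flat. Let $A=\sum_j\|a_j\|_\infty\le L$. If $A=0$, sample uniformly; the drift is zero. Otherwise the rule is admissible with $B=\sqrt d\,L$.

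Coordinate $i$ of a single weighted draw takes the values $A$, $-A$ and $0$, with probabilities $\pi_+$, $\pi_-$ and $\pi_0$. Moreover, $G_i=A(\pi_+-\pi_-)$. For $k\ge1$, the multinomial formula gives

$$\mathbb P(X_i=\pm kA/K)=\pi_\pm^k\sum_b\frac{K!\,(\pi_+\pi_-)^b\,\pi_0^{K-2b-k}}{(b+k)!\,b!\,(K-2b-k)!}.$$

Hence $G_i\,\mathbb E[X_i\mid|X_i|]\ge0$.

The variable $v_i$ in (2) depends only on the magnitudes $|X_{s,i}|$, and $\phi(v_i)\ge1/(L+\epsilon)$. Conditioning on these magnitudes gives

$$G_i\,\mathbb E[X_{s,i}\phi(v_i)]\ge\frac{G_i^2}{L+\epsilon}.$$

Theorem 1 now applies with $\zeta=0$.

**Uniqueness.** Suppose $X_i$ has mean zero and its only nonzero values are $x>0$ and $-x'<0$. Let $w$ be $v_i$ with term $s$ removed. Then

$$\mathbb E[X_{s,i}\phi(v_i)]=x\,\mathbb P(X_i=x)\;\mathbb E\big[\phi(w+\delta\beta_2^sx^2)-\phi(w+\delta\beta_2^sx'^2)\big].$$

For every $s$, this has the sign of $x'-x$. So zero drift forces $x=x'$. We apply this to three kinds of list.

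1. The list $\{xe_i,-xe_i\}$ gives $\psi(xe_i)=\psi(-xe_i)$.
2. The list consisting of $kxe_i$ and $k$ copies of $-xe_i$ gives $\psi(kxe_i)=k\psi(xe_i)$. By continuity, $\psi(xe_i)=c_i|x|$ for some $c_i>0$.
3. The list consisting of a flat vector $g$ and the vectors $-g_ie_i$ with $g_i\ne0$ gives $\psi(g)=c_i\|g\|_\infty$ for each such $i$.

Taking $g=\mathbf 1$ shows that all the $c_i$ are equal. ∎
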